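# Eigenvalues of Non-normalized Discrete Cosine Transforms in Several Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** In one variable, a symmetric non-normalized discrete cosine transform (DCT) has at most six distinct eigenvalues, whatever its size. We ask what survives when the symmetry $x\mapsto-x$ is replaced by a fixed finite isometry group $G$ of an integral lattice, as in the cosine transforms on triangles and simplices. The number of distinct eigenvalues is bounded in the period $N$ if and only if the orthogonal projections onto the fixed spaces of the elements of $G$ commute. Otherwise it is at least $c\log N$. In both cases, for large $N$, the scaled eigenvalues cluster at finitely many moduli determined by pairs of subgroups, and we count each cluster exactly. For three transforms on triangles, with $N$ coprime to $|G|$ and above a small explicit bound, we find all eigenvalues and multiplicities. Two of these cases show that the order $\log N$ is attained.

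**Index Terms.** Discrete cosine transforms, multivariate transforms, crystallographic groups, eigenvalues.

## I. Introduction

Cosine transforms in several variables are obtained by averaging the Fourier kernel over a symmetry group. They are the natural transforms for data on triangles and simplices [2]–[5]. Like the ordinary DCT, each has a normalized version, with weights on the boundary, and a non-normalized version, which only tabulates the kernel.

Let $L\subset V=\mathbb R^d$ be a lattice of full rank with integer inner products. Let $L^*$ be its dual and $\Delta=[L^*:L]$. Let $G$ be a finite group of orthogonal maps preserving $L$. For $N\ge1$, put
$$A=L/(L\cap NL^*),\qquad e_N(t)=e^{2\pi it/N}.$$
The pairing $e_N(\langle x,y\rangle)$ is nondegenerate on $A$, and $A=L/NL$ if $\gcd(N,\Delta)=1$. The non-normalized transform is the symmetric matrix $\mathbf C$ with entries
$$c_{xy}=\frac1{|G|}\sum_{g\in G}e_N(\langle x,gy\rangle),$$
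where $x,y$ run over representatives of the $G$-orbits in $A$. The entries may be complex if $-I\notin G$. Table I gives examples, with $L_{\rm hex}=\{x\in\mathbb Z^3:x_1+x_2+x_3=0\}$. In the three planar cases $G$ has order $2k$ and $k$ mirrors, and one vector is listed for each class of mirrors.

**Table I. Examples of non-normalized transforms**

| Type | $L$ | $G$ | Mirror vectors |
|---|---|---|---|
| DCT$_{(1)}$, $N=2n-2$ | $\mathbb Z$ | $\pm1$ | |
| DCT$_{(5)}$, $N=2n-1$ | $\mathbb Z$ | $\pm1$ | |
| Triangle, $k=3$ | $L_{\rm hex}$ | $S_3$ | $v_1=(1,1,-2)$ |
| Triangle, $k=4$ | $\mathbb Z^2$ | signed permutations | $v_1=(1,0)$, $v_2=(1,1)$ |
| Triangle, $k=6$ | $L_{\rm hex}$ | $\pm S_3$ | $v_1=(1,1,-2)$, $v_2=(1,-1,0)$ |
| Fourier permanents | $\mathbb Z^d$ | $S_d$ | |

The normalized transforms are unitary and have fourth power $I$. This is proved for group actions on $(\mathbb Z/N)^d$ in [6, Lemma 1] and applied to the DCT in [7]. Multiplicities for the discrete Fourier transform (DFT) are classical [8], and Morton [9] built its eigenvectors from Dirichlet characters.

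Dropping the weights changes the spectrum. Bagheri Bardi, Daković, Yazdanpanah and Stanković [1] computed it in one variable. Besides two eigenvalues of large multiplicity, they found two simple eigenvalues for DCT$_{(5)}$ and four for DCT$_{(1)}$, larger by a factor close to $\sqrt2$. In several variables, [2]–[5] establish orthogonality and inversion formulas. The only spectral study of the unweighted multivariate matrices that we know is [10], on symmetric Krawtchouk matrices. These are multiples of $\mathbf C^{-1}$ for $G=S_d$ and $N=2$.

We determine which groups keep a bounded number of eigenvalues and what replaces the factor $\sqrt2$. For $d\ge2$ the number of boundary points may grow with $N$, so the weights need not be a perturbation of bounded rank. From [1] we take the plan of combining squares, traces and invariant subspaces. We also use familiar ideas on pairs of projections [11], [12], and we index operators by linear relations, as in [13].

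Section II states the results. Sections III and IV compute the required squares and traces, and Section V contains the proofs.

## II. Results

We work with the scaled matrix
$$\mathbf T=|G|\,|A|^{-1/2}\,\mathbf C.$$
Let $\nu(N)$ be its number of distinct eigenvalues. A group or group element used as a superscript denotes fixed points, and $\pi_g$ is the orthogonal projection onto $V^g$. Unspecified constants depend only on $L$ and $G$.

**Theorem 1.** *If the projections $\pi_g$, $g\in G$, commute, then $\nu(N)$ is bounded. Otherwise there is $c>0$ such that $\nu(N)\ge c\log N$ for all $N$.*

For a reflection group, the first case holds exactly when distinct mirrors are perpendicular. In the plane, it fails exactly for the dihedral groups of orders 6, 8 and 12.

Call an ordered pair $\sigma=(H,H')$ of subgroups of $G$ *orthogonal* if $(V^H)^\perp$ is perpendicular to $(V^{H'})^\perp$. Equivalently, $(h-1)(h'-1)=0$ on $V$ for all $h\in H$ and $h'\in H'$. Define its *level* and its quotient group by
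$$s(\sigma)=|H||H'|,\qquad A_\sigma=A^H\Big/\sum_{h'\in H'}(h'-1)A.$$
Let $\mathcal P$ be the set of orthogonal pairs, ordered by inclusion. The group $G$ acts on it by conjugation. Let $\mu_g$ be the Möbius function of $\mathcal P^g$.

**Theorem 2.** *The following hold for all sufficiently large $N$.*

*(a) Each eigenvalue $\lambda$ of $\mathbf T$ is real or purely imaginary, and $|\lambda|^2=s+O(N^{-1/2})$ for a unique level $s$. At level 1, $\lambda^4=1$ exactly.*

*(b) The number of eigenvalues at level $s$, counted with multiplicity, is*
$$m_s=\frac1{|G|}\sum_{g\in G}\ \sum_{\substack{\sigma\le\tau\text{ in }\mathcal P^g\\ s(\sigma)=s}}\mu_g(\sigma,\tau)\,|(A_\tau)^g|.\tag{1}$$

*(c) If $\gcd(N,\Delta|G|)=1$, then $m_s>0$ exactly when $s$ is the level of an orthogonal pair of stabilizers of vectors in $V$. In that case $m_s\asymp N^e$, where $e$ is the maximum of $\dim(V^H\cap V^{H'})$ over such pairs of level $s$.*

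*(d) For $L=\mathbb Z^d$, $G=S_d$ and every real $u$,*
$$\sum_s m_s s^u=[t^d]\,(1-t)^N\Big(\sum_{j\ge0}(j!)^ut^j\Big)^{2N}.$$
*In particular, $m_1=[t^d](1+t)^{2N}(1-t)^N$.*

For $L=\mathbb Z$ and $G=\{\pm1\}$, formula (1) gives $m_2=2\gcd(N,2)$. These are the simple eigenvalues of [1].

For the triangles we need some arithmetic notation. List all Dirichlet characters, primitive or not, to all moduli greater than 1 that divide $N$. Delete one principal character. If $k=4$ or $6$, also delete the odd characters. Call the resulting list $\mathcal X$.

Let $\chi_0$ be the Jacobi symbol modulo $N$. Put $\varepsilon=1$ if $N\equiv1\pmod4$. If $N\equiv3\pmod4$, put $\varepsilon=i$ for $k=3$ and $\varepsilon=0$ for $k=4,6$.

**Table II. Mirror matrices**

| $k$ | $b(\chi)$ | Singular values $\varsigma$ |
|---|---|---|
| 3 | $\chi(6)+2\chi(-3)$ | $\lvert2+\chi(-2)\rvert$ |
| 4 | $\begin{pmatrix}1&2\\2&\chi(2)\end{pmatrix}$ | $\lvert2\pm\sqrt{\chi(2)}\rvert$ |
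| 6 | $\begin{pmatrix}\chi(6)+2\chi(3)&2\chi(3)\\2\chi(3)&\chi(2)+2\end{pmatrix}$ | $\lvert2+\chi(2)\pm2\sqrt{\chi(3)}\rvert$ |

**Theorem 3.** *Consider a triangle transform of Table I with $\gcd(N,2k)=1$. Assume $N\ge11$ if $k=3,4$, and $N\ge29$ if $k=6$. The spectrum of $\mathbf T=(2k/N)\mathbf C$, with multiplicities, consists of three parts.*

*(a) The fourth roots of unity in Table III.*

*(b) The two numbers*
$$\lambda=\frac{\beta\pm\sqrt{\beta^2+8\rho N}}{2\sqrt N}\tag{2}$$
*for each $\beta$ in a list $\mathcal B$, where $\rho=1$ for real $\beta$ and $\rho=-1$ otherwise. Two rules determine $\mathcal B$.*

- *Its squares are the numbers $\chi(-1)\varsigma^2$, where $\chi\in\mathcal X$ and $\varsigma$ runs over the singular values of $b(\chi)$.*
- *For every $\beta$, the multiplicity of $\beta$ minus that of $-\beta$ is the same as in the spectrum of $\varepsilon b(\chi_0)$.*

*(c) Four further eigenvalues. For $k=3$ they are the roots of*
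$$N(\lambda^2-2)(\lambda^2-6)=\lambda(2\lambda^2+15\lambda+8).\tag{3}$$
*For $k=4,6$ they are $2(-1)^{k/2}$ and the roots of*
$$N(\lambda-2)(\lambda^2-2k)=(k-1)\lambda(\lambda+2k-2).\tag{4}$$

**Table III. Multiplicities in Theorem 3(a)**

| $k$ | $\lambda=\pm1$ | each of $\lambda=\pm i$ | $\gamma$ |
|---|---|---|---|
| 3 | $\frac{(N+1)(N-7)}{24}\pm\frac\gamma2$ | $\frac{(N-1)(N-11)}{24}$ | $\frac{\chi_0(3)+\chi_0(-3)}2$ |
| 4 | $\frac{N^2-12N+19}{16}\pm\frac\gamma2$ | $0$ | $\frac{N-6+\chi_0(-1)}4$ |
| 6 | $\frac{N^2-18N+29}{24}\pm\frac\gamma2$ | $0$ | $\frac{\chi_0(3)+\chi_0(-3)}2$ |

With $\beta=1$ and $N=2n-1$, formula (2) multiplied by $\sqrt N/2$ gives $\frac14\pm\sqrt{n-\frac7{16}}$. This is the pair found in [1] for DCT$_{(5)}$. On a triangle it becomes a family indexed by characters.

**Corollary 4.** *In the setting of Theorem 3, let $k=3$ or $4$, and let $r$ be the multiplicative order of 2 modulo $N$. Then*
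$$r-2\le\nu(N)\le4r+16.$$

For these two transforms, $\nu(N)\asymp\log N$ along $N=2^j-1$ with $j$ odd. The order in Theorem 1 therefore cannot be improved in general. Along $N=5^j$ we have $r=4N/5$, and so $\nu(N)\asymp N$.

## III. Square of the transformation matrix

### A. General case

On $\mathbb C^A$ define
$$Ff(x)=|A|^{-1/2}\sum_ye_N(\langle x,y\rangle)f(y),\qquad Rf(x)=f(-x),\qquad Wf(x)=|G_x|f(x),$$
where $G_x$ is the stabilizer of $x$. The operator $F$ is unitary and $F^2=R$. All three operators commute with $G$ and with $R$.

Identify vectors indexed by orbits with the space $\mathcal I$ of $G$-invariant functions. As $g$ varies, $gy$ covers the orbit of $y$ exactly $|G_y|$ times. Hence, on $\mathcal I$,
$$\mathbf T=FW,\qquad \mathbf T^2=RK,\qquad\text{where } K=\widehat WW,\quad \widehat W=FWF^{-1}.$$

The operator $K$ is similar to the positive definite operator $W^{1/2}\widehat WW^{1/2}$. On even and odd functions, $\mathbf T^2$ equals $K$ and $-K$ respectively. It follows that $\mathbf T$ is diagonalizable, that its eigenvalues are real or purely imaginary, and that their squared moduli form the spectrum of $K|_{\mathcal I}$. If $\kappa$ is the degree of the minimal polynomial of $K|_{\mathcal I}$, then
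$$\kappa\le\nu(N)\le4\kappa.\tag{5}$$

For subgroups $X,Y$ of any finite abelian group, let $P_X$ be multiplication by the indicator of $X$. Let $Q_Y$ be the average of the translations by $Y$. These are orthogonal projections, and they commute if $Y\subset X$. On $Y$-invariant functions, $Q_YP_XQ_Y$ multiplies by $|X\cap(x+Y)|/|Y|$. Therefore
$$\|P_XQ_Y\|^2=\frac{|X\cap Y|}{|Y|}.\tag{6}$$

In $A$ we have $FP_XF^{-1}=Q_{X^\perp}$ and $(A^g)^\perp=(g-1)A$. Thus
$$W=\sum_{g\in G}P_{A^g},\qquad \widehat W=\sum_{h\in G}Q_{(h-1)A}.\tag{7}$$

Suppose that $(g-1)(h-1)\ne0$ on $V$. Choose $x,y\in L$ with $a=\langle(g-1)(h-1)x,y\rangle\ne0$. Then $(g-1)(h-1)x$ has order at least $N/|a|$ in $A$. By (6),
$$\|P_{A^g}Q_{(h-1)A}\|=|(g-1)(h-1)A|^{-1/2}\le\eta,\qquad \eta=O(N^{-1/2}).\tag{8}$$

### B. Triangle cases

Assume the hypotheses of Theorem 3, so that $|A|=N^2$. Since $N$ is odd, a reflection fixes exactly the $N$ multiples of its mirror vector. A nontrivial rotation $g$ fixes only 0, because $\det(g-1)$ is a unit modulo $N$. Distinct mirrors therefore meet only at 0. The weight $W$ is $2k$ at the origin, 2 elsewhere on the mirrors, and 1 off the mirrors.

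Let $\mathcal U$ be the space of functions on $\mathbb Z/N$ with $f(0)=\sum_tf(t)=0$. For $k=4,6$, we also require $f$ to be even. Put
$$\Phi f(t)=N^{-1/2}\sum_ze_N(tz)f(z),\qquad M_af(t)=f(at)\quad(a\text{ a unit}).$$
These operators preserve $\mathcal U$, and they satisfy $\Phi^2=M_{-1}$ and $\Phi M_a=M_a^*\Phi$. The residues of additive order $q$ form a copy of $(\mathbb Z/q)^\times$. Hence $\mathcal U$ has an orthonormal basis indexed by $\chi\in\mathcal X$, on which $M_a$ acts by $\chi(a)$.

Take a tuple $f=(f_j)$, with one $f_j\in\mathcal U$ for each class of mirrors. Let $\iota f\in\mathcal I$ equal $f_j(t)$ at $tv_j$ and vanish off the mirrors. The classes have equal size, so $\iota$ is a multiple of an isometry. We have
$$F\iota f(x)=N^{-1/2}\sum_j\sum_v\Phi f_j(\langle x,v\rangle),$$
where $v$ runs over one vector of $Gv_j$ on each mirror of class $j$.

Set $x=tv_l$. Terms with $\langle v_l,v\rangle=0$ vanish, since $\Phi f_j(0)=0$. The remaining inner products are recorded in Table II, up to sign when the $f_j$ are even. Thus
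$$(W-I)F\iota=N^{-1/2}\iota B,\qquad B=b(M)\Phi,\tag{9}$$
where $b(M)$ is obtained from $b(\chi)$ by replacing each $\chi(a)$ with $M_a$. Since $b$ is symmetric,
$$B^*=BM_{-1},\qquad B^2=b(M)b(M)^*M_{-1}.\tag{10}$$
So $B$ is Hermitian on even tuples and skew-Hermitian on odd tuples. The eigenvalues of $B^2$ are the numbers $\chi(-1)\varsigma^2$.

To check the singular values in Table II, multiply the two $2\times2$ matrices on both sides by diagonal unitary matrices. They take the form $\begin{pmatrix}p&q\\q&p\end{pmatrix}$, with $(p,q)=(\sqrt{\chi(2)},2)$ and $(2+\chi(2),2\sqrt{\chi(3)})$ respectively. Such a matrix has singular values $|p\pm q|$. In particular, $\|B\|\le3$ for $k=3,4$ and $\|B\|\le5$ for $k=6$. In all three cases,
$$\|B\|<\sqrt N.\tag{11}$$

## IV. Traces in the triangle cases

We use Gauss's evaluation [14, Ch. 1]. For odd $N$ and $\gcd(a,N)=1$,
$$\sum_{t\bmod N}e_N(at^2)=\chi_0(a)\sqrt N\cdot\begin{cases}1,&N\equiv1\pmod4,\\ i,&N\equiv3\pmod4.\end{cases}\tag{12}$$

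### A. Fourier transform on invariant functions

Averaging over $G$ gives
$$\dim\mathcal I=\frac{(N+1)(N+k-1)}{2k},\qquad \operatorname{Tr}F|_{\mathcal I}=\frac1{2kN}\sum_g\sum_xe_N(\langle x,gx\rangle).\tag{13}$$
A binary quadratic form whose symmetric matrix has unit determinant $a$ can be diagonalized modulo odd $N$. By (12), its Gauss sum is $N\chi_0(-a)$.

The form $\langle x,gx\rangle$ has determinant $-\Delta$ for a reflection and $\Delta\cos^2\theta$ for a rotation by $\theta$. For a quarter turn it vanishes identically. Since $\Delta=3$ for $k=3,6$ and $\Delta=1$ for $k=4$, we obtain
$$\operatorname{Tr}F|_{\mathcal I}=\begin{cases}\frac12(\chi_0(3)+\chi_0(-3)),&k=3,6,\\ \frac14(N+2+\chi_0(-1)),&k=4.\end{cases}\tag{14}$$

### B. Odd powers of the mirror operator

On $\mathbb C^{\mathbb Z/N}$, the trace of $M_a\Phi$ is the sum (12) divided by $\sqrt N$. This operator exchanges the point mass at 0 with the constant $N^{-1/2}$, so their span contributes nothing. Restricting to even functions averages the traces for $a$ and $-a$. In all cases,
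$$\operatorname{Tr}(M_a\Phi|_{\mathcal U})=\varepsilon\chi_0(a).$$
Expand $B^{2j+1}=(B^2)^jb(M)\Phi$ by (10). Since $\chi_0$ is real and multiplicative, and $\varepsilon\chi_0(-1)=\varepsilon^3$,
$$\operatorname{Tr}B^{2j+1}=\varepsilon\chi_0(-1)^j\operatorname{Tr}b(\chi_0)^{2j+1}=\operatorname{Tr}\big(\varepsilon b(\chi_0)\big)^{2j+1}\qquad(j\ge0).\tag{15}$$

## V. Proofs for the eigenvalues and their multiplicities

### A. Commuting case of Theorem 1

Decompose $V=\bigoplus V_j$ into the joint eigenspaces of the $\pi_g$, and put $d_j=\dim V_j$. The projections $p_j$ onto the $V_j$ are rational in a basis of $L$. Choose an integer $D\ge1$ such that $Dp_jL^*\subset|G|L$ for all $j$. Put
$$L_0=\bigoplus_j(L\cap V_j),\qquad \tilde A_j=p_jL/N(L\cap V_j),\qquad \tilde A=\bigoplus_j\tilde A_j.$$
Functions on $A$ are the same as functions on $\tilde A$ that are supported on $L/NL_0$ and invariant under $(L\cap NL^*)/NL_0$. The projections in (7) are then restrictions of $P_X$ and $Q_Y$, where $X,Y\subset L/NL_0$ are the preimages of $A^g$ and $(g-1)A$.

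Each such subgroup $Z$ satisfies, for a suitable index set $\Omega$,
$$\bigoplus_{j\in\Omega}D\tilde A_j\ \subset\ Z\ \subset\ \bigoplus_{j\in\Omega}\tilde A_j\oplus\bigoplus_{j\notin\Omega}\tilde A_j[D],\tag{16}$$
where $[D]$ denotes $D$-torsion. To verify this, note that $|G|(1-\pi_g)$ is $g-1$ times an integer polynomial in $g$.

- For $X$, take $\Omega=\{j:V_j\subset V^g\}$. The first inclusion is immediate. If $(g-1)x\in NL^*$, then $|G|(1-\pi_g)x\in NL^*$. Hence $Dp_jx\in NL$ for $j\notin\Omega$.
- For $Y$, take $\Omega=\{j:V_j\perp V^g\}$. For $j\in\Omega$ we have $Dp_jL\subset|G|(L\cap V_j)\subset(g-1)L$. For $j\notin\Omega$ we have $p_j(g-1)=0$ and $Dp_j(NL^*)\subset NL$.

By (16), $Z$ is a disjoint union of product sets, in which each factor is a coset of $D\tilde A_j$ or a single point of $\tilde A_j[D]$. Let $\mathcal A_j$ be the algebra generated by multiplications and convolutions with the indicators of all such cosets and points. Then $K$ is a restriction of an element of $\bigotimes_j\mathcal A_j$.

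These indicators span a space $\mathcal Z_j$ of dimension at most $2D^{d_j}$. The coset multiplications and torsion translations generate an algebra of dimension at most $D^{2d_j}$, which preserves $\mathcal Z_j$ and $\mathcal Z_j^\perp$. The other generators map into $\mathcal Z_j$ and vanish on $\mathcal Z_j^\perp$. Hence $\dim\mathcal A_j\le5D^{2d_j}$. By (5), $\nu(N)\le4\cdot5^dD^{2d}$. ∎

### B. Non-commuting case of Theorem 1

Let $\Sigma f(x)=\sum_gf(gx)$, so that $\Sigma$ has range $\mathcal I$. By (5), it suffices to show that $\Sigma,K\Sigma,\dots,K^n\Sigma$ are linearly independent whenever $1\le n\le c\log N$.

*Expansion.* By (7), $K^l\Sigma$ is a sum of terms indexed by words $w=(h_1,g_1,\dots,h_l,g_l,g)$. We call $l$ the length of $w$. The $(x,y)$ entry of the term for $w$ is a positive constant times the number of solutions in $A$ of
$$x_0=x,\qquad x_{j-1}-x_j=(h_j-1)z_j,\quad (g_j-1)x_j=0\quad(1\le j\le l),\qquad y=gx_l.\tag{17}$$
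The pairs $(x,y)$ for which (17) is solvable form a subgroup $\Gamma_w\subset A\times A$, and the term is a positive multiple of its indicator. The same equations over $V$ define a subspace $\Lambda_w\subset V\times V$.

*Counting.* For words $w,w'$ of length at most $n$,
$$C^{-n}\le|\Gamma_w\cap\Gamma_{w'}|\,N^{-\dim(\Lambda_w\cap\Lambda_{w'})}\le C^n.\tag{18}$$
Indeed, $|\Gamma_w\cap\Gamma_{w'}|$ is the number of solutions of the two systems together, with $x,y$ as shared unknowns, divided by the number of solutions with $x=y=0$.

Lift the $O(n)$ unknowns to $L/NL$. This multiplies each count by a factor between 1 and $\Delta^{O(n)}$. In a basis of $L$, the equations become integer congruences modulo $N$ after multiplication by the Gram matrix. Their rows have bounded length, so all minors are at most $e^{O(n)}$ by Hadamard's inequality.

An integer system with real nullity $a$ and nonzero Smith invariants $t_j$ has $N^a\prod_j\gcd(t_j,N)$ solutions modulo $N$. The product $\prod_jt_j$ divides a nonzero minor. The two nullities differ by $\dim(\Lambda_w\cap\Lambda_{w'})$, which proves (18).

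*Separation.* Let $\mathcal E_\Lambda\subset\mathbb C^{A\times A}$ be spanned by the indicators of those $\Gamma_w$ for which $w$ has length at most $n$ and $\Lambda_w=\Lambda$. Take $\Lambda\ne\Lambda'$, labelled so that $\Lambda\not\subset\Lambda'$.

Let $Q$ project onto the sum of the ranges of the $Q_{\Gamma_w}$ belonging to $\Lambda$. Define $P$ in the same way from the $P_{\Gamma_{w'}}$ belonging to $\Lambda'$. Each family commutes, so $Q\le\sum Q_{\Gamma_w}$ and $P\le\sum P_{\Gamma_{w'}}$. There are $e^{O(n)}$ words, so (6) and (18) give
$$\|PQ\|^2\le\sum_{w,w'}\|P_{\Gamma_{w'}}Q_{\Gamma_w}\|^2\le e^{O(n)}/N.$$
The space $\mathcal E_\Lambda$ lies in the range of $Q$, and $\mathcal E_{\Lambda'}$ lies in the range of $P$. Thus unit vectors from different spaces have inner products of modulus at most $e^{O(n)}N^{-1/2}$. If $c$ is small enough, any choice of one unit vector from each space has a strictly diagonally dominant Gram matrix. The sum of the $\mathcal E_\Lambda$ is therefore direct.

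*Growth.* Let $\mathcal R_l$ be the set of subspaces $\Lambda_w$ with $w$ of length $l$. Inserting identity elements shows that $\mathcal R_l\subset\mathcal R_{l+1}$. The set $\mathcal R_{l+1}$ is obtained from $\mathcal R_l$ by composition with a fixed finite set of relations. So either all these inclusions are strict, or $\bigcup_l\mathcal R_l$ is finite.

When $h_j=g_j$, the $j$th step of (17) over $V$ says that $x_j=\pi_{g_j}x_{j-1}$. Hence the graphs of all powers of $\pi_g\pi_h$ occur. Choose $\pi_g,\pi_h$ that do not commute, and put $Z=\pi_h\pi_g\pi_h$ and $U=(1-\pi_h)\pi_g\pi_h$. Then $U\ne0$ and $Z-Z^2=U^*U$. So $Z$, and hence $\pi_g\pi_h$, has an eigenvalue in $(0,1)$. The powers of $\pi_g\pi_h$ are distinct, and all the inclusions are strict.

For $1\le l\le n$, choose $\Lambda\in\mathcal R_l\setminus\mathcal R_{l-1}$. The component of $K^l\Sigma$ in $\mathcal E_\Lambda$ is a nonempty positive combination of indicators, so it is nonzero. No lower power has a component there. This proves the independence. ∎

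### C. Clusters: Theorem 2(a)–(c)

For $\sigma=(H,H')\in\mathcal P$, the projections $P_{A^H}$ and $Q_{(A^{H'})^\perp}$ commute. Their product $\Pi_\sigma$ projects onto a space $E_\sigma\cong\mathbb C^{A_\sigma}$, and $E_\tau\subset E_\sigma$ when $\tau\ge\sigma$. Define
$$E^0_\sigma=E_\sigma\ominus\sum_{\tau>\sigma}E_\tau.$$
Downward induction gives $E_\sigma=\sum_{\tau\ge\sigma}E^0_\tau$. For $f\in E^0_\sigma$ we claim that
$$\Pi_\tau f=f\quad\text{if }\tau\le\sigma,\qquad \|\Pi_\tau f\|\le\eta\|f\|\quad\text{otherwise}.\tag{19}$$

The first statement is clear. For the second, consider the pair $\sigma\vee\tau$ of subgroups generated componentwise. If it is orthogonal, then $\Pi_\tau\Pi_\sigma=\Pi_{\sigma\vee\tau}$, which annihilates $f$ because $\sigma\vee\tau>\sigma$. Otherwise the first group of one pair is not orthogonal to the second group of the other. The corresponding factors $P$ and $Q$ can be placed next to each other in $\Pi_\tau\Pi_\sigma$, and (8) applies.

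By (19), unit vectors in distinct spaces $E^0_\sigma$ have inner products of modulus at most $\eta$. Let
$$J:\bigoplus_\sigma E^0_\sigma\longrightarrow\mathbb C^A$$
be the summation map on the external orthogonal sum. It is onto and $G$-equivariant, and $J^*J=I+O(\eta)$. For large $N$ it is an isomorphism with bounded inverse.

The terms in (7) are $\Pi_{(\langle g\rangle,1)}$ and $\Pi_{(1,\langle h\rangle)}$. For a unit vector $f\in E^0_\sigma$, (19) therefore gives $Wf=|H|f+O(\eta)$ and $\widehat Wf=|H'|f+O(\eta)$. Hence
$$J^{-1}KJ=S+O(\eta),$$
where the Hermitian operator $S$ equals $s(\sigma)$ on $E^0_\sigma$.

Restrict to $G$-invariant vectors. Every operator on the segment from $S$ to $J^{-1}KJ$ has its spectrum within $O(\eta)$ of that of $S$. The levels are integers, so for large $N$ the number of eigenvalues near each level is constant along the segment. Thus
$$m_s=\dim\Big(\bigoplus_{s(\sigma)=s}E^0_\sigma\Big)^G.\tag{20}$$
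The only pair of level 1 is $(1,1)$. Its space $E^0_{(1,1)}$ is orthogonal to every other $E_\tau$, so $W$ and $\widehat W$ act on it as the identity. All $m_1$ eigenvalues of $K$ at level 1 are therefore exactly 1. This proves (a).

For $\sigma\in\mathcal P^g$, the trace of $g$ on the permutation module $E_\sigma$ is
$$|(A_\sigma)^g|=\sum_{\tau\ge\sigma,\ \tau\in\mathcal P^g}\operatorname{Tr}\big(g|_{E^0_\tau}\big).$$
Möbius inversion and averaging over $g$ turn (20) into (1). This proves (b).

Now let $\gcd(N,\Delta|G|)=1$. Averaging over $H$ splits $L\otimes\mathbb Z[1/|G|]$, so $|A^H|=N^{\dim V^H}$. Hence $\dim E_\sigma=N^{e(\sigma)}$, where
$$e(\sigma)=\dim V^H+\dim V^{H'}-d=\dim(V^H\cap V^{H'}).$$
If $H$ or $H'$ is not the stabilizer of a vector, it can be enlarged without changing its fixed space. Then $E^0_\sigma=0$.

If both are stabilizers, then $e(\tau)<e(\sigma)$ for every $\tau>\sigma$. So $E^0_\sigma$ has codimension $O(N^{e(\sigma)-1})$ in $E_\sigma$. The vectors of $E_\sigma$ fixed by the stabilizer of $\sigma$ form a space of dimension between $N^{e(\sigma)}/|G|$ and $N^{e(\sigma)}$. Part (c) now follows from (20). ∎

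### D. Symmetric group case: Theorem 2(d)

Here $A^H$ and $V^H$ depend only on the orbits of $H$ on $\{1,\dots,d\}$. Thus $E^0_\sigma=0$ unless both groups are Young subgroups, and the proof of (1) remains valid with $\mathcal P$ restricted to such pairs.

Two Young subgroups are orthogonal exactly when they move disjoint sets. A pair $\tau$ is therefore a set partition whose blocks of size at least two carry one of two colours. The group $A_\tau$ has one coordinate in $\mathbb Z/N$ for each block, namely the common value or the sum of the entries in that block. Consequently,
$$\sum_sm_ss^u=\frac1{d!}\sum_g\sum_{\tau\in\mathcal P^g}N^{o(g,\tau)}\sum_{\sigma\le\tau\text{ in }\mathcal P^g}\mu_g(\sigma,\tau)s(\sigma)^u,\tag{21}$$
where $o(g,\tau)$ counts the orbits of $g$ on the blocks.

The interval below $\tau$ is a product over these orbits, so the inner sum factors over them. By the exponential formula [15, §5.1], the right side of (21) is the coefficient of $t^d$ in $\exp\big(N(\alpha+2\omega)\big)$. Here $\alpha=-\log(1-t)$ accounts for cycles of singleton blocks, and $\omega$ accounts for orbits of blocks of one fixed colour.

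Now allow only the first colour. Möbius inversion then counts the points fixed by $g$ that have a prescribed stabilizer. The right side of (21) becomes the sum of $|G_x|^u$ over the orbits in $A$. These orbits are the multisets of $d$ residues, so
$$\exp\big(N(\alpha+\omega)\big)=\Big(\sum_{j\ge0}(j!)^ut^j\Big)^N.$$
Squaring and multiplying by $e^{-N\alpha}=(1-t)^N$ proves the formula. Letting $u\to-\infty$ gives $m_1$. ∎

### E. Triangle cases: Theorem 3 and Corollary 4

Let $\delta$ be the point mass at 0, let $\mathbf 1$ be the constant function, and let $\mathbf q$ be the sum of the indicators of the mirrors. We have $F\delta=\mathbf 1/N$ and $F\mathbf 1=N\delta$. For a reflection $g$, the map $F$ takes the indicator of $A^g$ to that of $A^{-g}$.

For $k=3$, put $\mathbf q'=F\mathbf q$. It is supported on the three additional mirrors of the case $k=6$, and $F\mathbf q'=\mathbf q$. For $k=4,6$, let $\mathbf q'$ be the difference of the indicator sums of the two classes of mirrors. Then $F\mathbf q=\mathbf q$ and $F\mathbf q'=(-1)^{k/2}\mathbf q'$.

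Let $\mathcal M$ be the range of $\iota$, and put
$$\mathcal V_2=\mathcal M+F\mathcal M,\qquad \mathcal V_3=\operatorname{span}(\delta,\mathbf 1,\mathbf q,\mathbf q').$$
Both spaces are $F$-invariant. Six mirrors cannot cover $A$, so $\dim\mathcal V_3=4$. Functions in $\mathcal V_3$ are constant on each mirror with its origin removed. Hence $\mathcal V_3$ is orthogonal to $\mathcal M$, and therefore to $\mathcal V_2$. Define $\mathcal V_1$ by the orthogonal decomposition
$$\mathcal I=\mathcal V_1\oplus\mathcal V_2\oplus\mathcal V_3.$$

*The space $\mathcal V_3$.* The values of the weight give
$$W\delta=2k\delta,\qquad W\mathbf 1=\mathbf 1+\mathbf q+(k-1)\delta,\qquad W\mathbf q=2\mathbf q+2k(k-1)\delta.$$
Also $W\mathbf q'=\mathbf q'+15\delta$ for $k=3$, and $W\mathbf q'=2\mathbf q'$ for $k=4,6$. In the latter cases, $\mathbf q'$ is an eigenvector of $\mathbf T$ with eigenvalue $2(-1)^{k/2}$.

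The matrices of $\mathbf T$ on $(\delta,\mathbf 1,\mathbf q,\mathbf q')$ for $k=3$, and on $(\delta,\mathbf 1,\mathbf q)$ for $k=4,6$, are
$$\begin{pmatrix}0&N&0&0\\ \frac6N&\frac2N&\frac{12}N&\frac{15}N\\0&0&0&1\\0&1&2&0\end{pmatrix},\qquad \begin{pmatrix}0&N&0\\ \frac{2k}N&\frac{k-1}N&\frac{2k(k-1)}N\\0&1&2\end{pmatrix}.$$
Their characteristic equations are (3) and (4).

*The space $\mathcal V_2$.* If $F\iota f\in\mathcal M$, then (9) gives $\|Bf\|=\sqrt N\|f\|$, so $f=0$ by (11). The sum $\mathcal M+F\mathcal M$ is thus direct.

By (10), there is a basis of tuples with $Bf=\beta f$ and $M_{-1}f=\rho f$. Odd tuples occur only for $k=3$, where $\beta\ne0$. Hence $\rho=1$ exactly when $\beta$ is real. For $\mathbf v=\iota f$, equation (9) gives
$$\mathbf T\mathbf v=2F\mathbf v,\qquad \mathbf TF\mathbf v=\rho\mathbf v+\frac\beta{\sqrt N}F\mathbf v.$$
The characteristic equation of this block is $\lambda^2-\beta\lambda/\sqrt N-2\rho=0$, with roots (2).

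Let $\mathcal B$ be the spectrum of $B$. Its squares were found in Section III-B. By (15), all its odd power sums agree with those of $\varepsilon b(\chi_0)$. A Vandermonde system in the distinct nonzero values of $\beta^2$ then gives the rule for the signs.

*The space $\mathcal V_1$.* Every invariant function supported on the mirrors lies in $\mathcal M+\mathcal V_3$. Hence the functions in $\mathcal V_1$ vanish on the mirrors, and $\mathbf T=F$ there.

The trace of $F$ on $\mathcal V_2$ is zero, since $F$ exchanges the two summands. Its trace on $\mathcal V_3$ is 2 for $k=4$ and zero otherwise. By (14), $\operatorname{Tr}F|_{\mathcal V_1}=\gamma$.

For $k=4,6$ all functions are even, so the eigenvalues on $\mathcal V_1$ are $\pm1$. Their multiplicities differ by $\gamma$ and sum to $\dim\mathcal I-2(N-3)-4$, where $\dim\mathcal I$ is given by (13).

For $k=3$, the even part of $\mathcal I$ is the invariant space of the case $k=6$. By (13), the even and odd parts of $\mathcal V_1$ have dimensions
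$$\frac{(N+1)(N+5)}{12}-(N-3)-4\qquad\text{and}\qquad\frac{N^2-1}{12}-(N-1).$$
They carry the eigenvalues $\pm1$ and $\pm i$ respectively. Since $\gamma$ is real, $i$ and $-i$ occur equally often. This gives Table III and completes the proof of Theorem 3.

*Proof of Corollary 4.* For $k=3$, the number $\beta^2$ determines and is determined by $(\chi(-1),\operatorname{Re}\chi(2))$. The values $\chi(2)$ are $r$th roots of unity, and all of these occur except possibly 1.

For $k=4$, we have $\beta^2=5\pm4\operatorname{Re}\sqrt{\chi(2)}$. Let $r'\in\{r,r/2\}$ be the order of 2 in $(\mathbb Z/N)^\times/\{\pm1\}$. The values $\chi(2)$ are $r'$th roots of unity, and again all occur except possibly 1.

In both cases $\beta^2$ takes between $r/2-1$ and $r+2$ values. Each value yields between two and four distinct eigenvalues in (2). Different values yield disjoint sets, because $\lambda$ determines $\rho$ and then $\beta=\sqrt N(\lambda-2\rho/\lambda)$. Parts (a) and (c) of Theorem 3 add at most eight eigenvalues. ∎

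## VI. Conclusion

A non-normalized cosine transform has a bounded number of distinct eigenvalues exactly when the projections onto the fixed spaces of its symmetries commute. The factor $\sqrt2$ seen in one variable is the simplest case of the cluster moduli $\sqrt{|H||H'|}$, which describe the spectrum for every group at large $N$. For the three triangles and the periods covered by Theorem 3, the whole spectrum is explicit. We have not determined the individual eigenvalues inside the higher clusters for $d\ge3$, or for triangles whose period shares a factor with $|G|$.
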